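# Subexponential Pricing for Vehicle Routing on Road Networks with Short Routes or Few Time Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Nasiri showed that a road network with $n$ customers, horizon $T$ and $O(n\log T)$ arcs can have $\Theta(n^2T)$ efficient paths between customers. They also priced elementary routes on a network with arc set $A$ in $O(2^n|A|T)$ time. We reduce the number of arcs in the first result to $O(n+\log T)$, which is optimal. We then price elementary routes exactly and deterministically in $2^{o(n)}|A|$ time in two cases. In the first, time windows are arbitrary, degrees are bounded, and routes have $o(n\sqrt{\log n}/\log\log n)$ arcs. In the second, network and routes are arbitrary, and the windows have $2^{o(\sqrt{\log n}/\log\log n)}$ distinct endpoints. Both routines require numbers of $O(n^{1/5})$ bits, and both call the counting algorithm from the 2026 refutation of the Exponential Time Hypothesis. An extension to all instances would give a subexponential algorithm for set covering with polynomially many sets.

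**Keywords:** vehicle routing, column generation, bi-criteria shortest paths, subexponential algorithms.

## 1 Introduction

Exact algorithms for vehicle routing usually generate routes by solving a *pricing* subproblem. On a road network with time windows, this subproblem involves two linked decisions: which customers to service in which order, and how to trade cost against time between them.

Garaix *et al.* [8] handle the trade-off by storing all efficient paths in a multi-graph. Letchford and Nasiri [12] proved that this multi-graph can have $\Theta(n^2T)$ arcs when the network has only $O(n\log T)$. They therefore worked on the network itself, and priced elementary routes in $O(2^n|A|T)$ time. We improve the first result to its optimal form. Most of the paper concerns the factor $2^n$ in the second.

Without time windows, that factor has recently been removed. The Traveling Salesman Problem (TSP) can now be solved in randomized $2^{o(n)}$ time [10, 14], by means of an algorithm that solves systems of local tests on $s$ bits in $2^{O(s/\sqrt{\log s})}$ time [13]. Time windows obstruct this approach. Attaching a service time to each customer takes $n\log T$ bits, which cancels the saving as soon as $T\ge n$.

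Our encoding stores only about $n^{1/3}$ service times. Windows are checked on long sections of the route. Elementarity is checked separately, by halving pieces of the route repeatedly until each customer sees its own leg. For numbers of $O(n^{1/5})$ bits, and using [13], this gives exact pricing in the following times:

- $2^{O(h\log\Delta\,\log\log n/\sqrt{\log n})}|A|$, for arbitrary windows, out-degrees at most $\Delta$, and routes of at most $h$ arcs, where $h\ge n$;
- $2^{O(n\log(\sigma\log n)\log\log n/\sqrt{\log n})}|A|$, for arbitrary networks and routes, when the windows divide the horizon into $\sigma\le2^{\sqrt{\log n}}$ periods.

The same bounds hold for the road-network TSP with time windows. In both cases the horizon and the multi-graph may be superpolynomially large. We do not obtain an exact subexponential routine for all instances.

Section 2 reviews earlier work, and Section 3 determines the worst-case size of the multi-graph. Section 4 gives the encoding. Sections 5 and 6 derive the two pricing routines. Section 7 describes an obstacle to the general case, and Section 8 concludes.

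## 2 Literature Review

Subsection 2.1 covers the routing problems, and Subsection 2.2 states the algorithms that we call. Logarithms are to base two.

### 2.1 Time windows on road networks

We are given a directed network $(V,A)$ without isolated nodes, a depot $0$, and a set $C$ of $n$ customers. We call $U=C\cup\{0\}$ the set of *terminals*. Arcs have positive integer costs and times. Customer $u$ has an integer service time $s_u\ge0$, and its service must start in a window $[e_u,\ell_u]\subseteq[0,T]$ with integer endpoints. There may also be demands and a vehicle capacity $Q$.

A *route* is a walk that leaves the depot at time $0$, services at least one customer, and returns by time $T$. It may wait, repeat arcs, and pass customers without servicing them. It is *elementary* if it services nobody twice. Given prices $\pi_u\ge0$, its *reduced cost* is its cost minus the prices of the serviced customers. *Pricing* means finding a feasible elementary route of least reduced cost.

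The *Steiner TSPTW* asks for a cheapest route that services every customer. The *Steiner $m$-TSPTW* allows several vehicles, and the *Steiner VRPTW* adds capacities.

The multi-graph of [8] has node set $U$. For each ordered pair of terminals, it has one arc per non-dominated (time, cost) vector with time at most $T$. Hansen [9] showed that one pair can have exponentially many such vectors. The bounds of [12] were stated above. Ben Ticha *et al.* [4] later developed a complete branch-and-price algorithm on the road network.

### 2.2 Subexponential algorithms

The Exponential Time Hypothesis was refuted in 2026 by OpenAI [13] and by Anthropic (see the account in [11]). We use the following form of the result. It comes from [13, Theorem D.1] through [11, Appendix A], and is stated in [14, Theorem 3.2]. A *test* is a constraint on some Boolean variables, and its *arity* is the number of variables it reads.

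**Theorem A.** *Consider a system of tests with $O(s)$ variables, total arity $O(s)$ and description length $B$. Suppose each test has arity at most $\lceil s^{9/10}\rceil$ and can be evaluated in time polynomial in $s+B$. Then the satisfying assignments can be counted deterministically in time $2^{O(s/\sqrt{\log s})}(s+B)^{O(1)}$.*

Corollary 3 alone uses a weighted version, due to Jabal Ameli *et al.* [10, Theorem 1.1].

**Theorem B.** *Consider a system with $s$ variables and total arity $O(s)$, whose tests have arity at most $s^{9/10}$ and can be evaluated in $s^{O(1)}$ time. Given non-negative integer weights on the variables, a satisfying assignment of least weight can be found with constant probability in time $2^{O(s\log\log s/(\log s)^{1/18})}$, times a polynomial in the input length.*

These results appear in recent preprints, and we use them as stated. They have led to subexponential algorithms for Hamiltonicity [2, 11], covering by small sets [11], and the TSP [10, 14]. None of those problems involves time windows.

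## 3 The Worst-Case Size of the Multi-Graph

The multi-graph never has more than $n(n+1)T$ arcs, since parallel arcs have different times. The construction in [12] gives each customer its own chain of binary choices, of the kind used by Hansen [9]. One shared chain is enough, and it nearly attains the upper bound.

**Theorem 1.** *Let $d=\lceil\log(n+1)\rceil$ and $R=T-6d-6\lceil\log T\rceil-2$, and suppose $R\ge1$. There is a planar network with $O(n+\log T)$ arcs, and with in- and out-degrees at most two, whose multi-graph has exactly*
$$n(n+1)(R+1)=n(n+1)\bigl(T-O(\log nT)\bigr)$$
*arcs. Each of these lies on a feasible route. Conversely, a network whose multi-graph has $\Omega(n^2T)$ arcs has $\Omega(n+\log T)$ arcs.*

**Proof.** Take a binary tree whose leaves are the terminals, all at depth $d$, and direct it towards its root $x$. Add a mirror image on the same leaves, directed away from its root $y$. These $O(n)$ arcs have time and cost $1$.

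Put $k=\lceil\log(R+1)\rceil$. Let $w_i=2^{i-1}$ for $i<k$, and $w_k=R+1-2^{k-1}$. The subset sums of the $w_i$ are exactly $0,\dots,R$. Join $x$ to $y$ by $k$ gadgets in series. Gadget $i$ has a direct arc of time $2$ and cost $2+w_i$, and a two-arc detour of total time $2+w_i$ and total cost $2$. The underlying graph is series-parallel, hence planar. All windows are $[0,T]$ and all service times are $1$.

Let $\beta=2d+2k$. Between two distinct terminals, the walks that pass through the chain once have the vectors $(\beta+j,\ \beta+R-j)$ for $j=0,\dots,R$. None of these dominates another. A walk with several passes is dominated by the path that makes only its first pass. Each ordered pair thus contributes $R+1$ arcs. Any one of them can be completed to a route by at most two quickest paths, and that route takes at most $3\beta+R+2\le T$ time.

For the converse, suppose the multi-graph has at least $\gamma n(n+1)T$ arcs. Then at least $\gamma(n+1)$ terminals have an outgoing arc. Also, some pair has at least $\gamma T$ efficient paths. These are simple and have different arc sets, so $2^{|A|}\ge\gamma T$. □

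Replacing the trees by stars gives $d=1$, and hence $\Theta(n^2T)$ arcs for all $n$ and all $T\ge64$. For an undirected example of the same order, attach half of the terminals to each end of the chain.

## 4 Checking Elementarity with Few Bits

From now on, let $b=\lceil n^{1/5}\rceil$. We say that the data are *short* if all numbers, including $T$ and the prices, are integers of $O(b)$ bits. After scaling, this covers rational prices with a common denominator of $O(b)$ bits. We may assume that $n$ is large.

Both pricing routines reduce to the following problem. Each terminal $u$ has a list of at most $2^{O(b)}$ *legs*, numbered $1,2,\dots$. Each leg in that list has *tail* $u$, a *head* in $U$, and $O(b)$ bits of further data. A *tour* is a sequence of consecutive legs from $0$ to $0$ whose tails are distinct.

A *label* is a string of $O(b)$ bits. We are given an initial label, and a rule that either extends a label along a leg or rejects. A second rule either rejects the final label or gives it a value. Both rules run in time polynomial in $n$. A tour is *accepted* if neither rule rejects it.

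The *weight* of the leg numbered $a$ is $2\lfloor\log a\rfloor+1$. This is the length of the prefix-free gamma code of $a$ [7]. The weight $w(p)$ of a sequence $p$ of legs is the sum of the weights of its legs.

**Theorem 2.** *Given $H$, one can do the following deterministically in time*
$$2^{O((n+H\log\log n)/\sqrt{\log n})}:$$
*either find an accepted tour whose value is at most that of every accepted tour of weight at most $H$, or establish that no accepted tour has weight at most $H$.*

The halving in the proof is pointer jumping [15] run backwards. The packed code is a variant of Elias's bucket representation of a set [6].

**Proof.** We build a family of systems to which Theorem A applies.

*Pieces and messages.* Let $L$ be the least power of two with $L\ge\log n$. A *piece* is any sequence of between $1$ and $L$ consecutive legs. A piece with $k\ge2$ legs has two *halves*: its first $\lceil k/2\rceil$ legs, and the rest. Its *site* is the terminal where the halves meet. The site of a one-leg piece is its tail.

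A *message* is a piece marked "first" or "second". Its *origin* is the last terminal of the piece if the mark is "first", and the first terminal otherwise. Thus the two marked halves of a piece both have the site of that piece as their origin.

We have $\sum_{a\ge1}2^{-(2\lfloor\log a\rfloor+1)}=1$, and every weight is at least $1$. So the sum of $4^{-w}$ over one list is at most $1/2$, and its sum over the $k$-leg pieces starting at a given terminal is at most $2^{-k}$. Therefore
$$\sum_{\text{messages }p}4^{-w(p)}\le2(n+1).\tag{1}$$

Let $g=\lceil n^{1/3}\rceil$. Partition $U$ into $g$ *groups* of $O(n^{2/3})$ terminals. A message is a *candidate* for the ordered pair of groups $(G,G')$ if its origin lies in $G$ and its site lies in $G'$. Each message is a candidate for exactly one pair. Let $\kappa(G,G')$ be the sum of $4^{-w(p)}$ over the candidates for that pair.

*Two codes.* The *plain code* of a sequence $p$ of consecutive legs gives the first tail and then the gamma codes of the legs, each followed by a continuation bit. It has $O(w(p)+\log n)$ bits. A list of pieces or messages is written item by item, with $O(1)$ extra bits per item and an end marker.

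The *packed code* represents a set of candidates for $(G,G')$. For each integer $1\le j\le\log n$, list all candidates of weight $j$ in lexicographic order. Cut this list into buckets of $4^j$ items, the last possibly smaller. For each bucket, write a $1$ and a $2j$-bit position for every chosen item, and then write a $0$. Finally, list the chosen messages of weight above $\log n$ in plain code.

There are at most $\kappa(G,G')+\log n$ buckets, and each chosen message $p$ takes $O(w(p))$ bits. So a set of total weight $W$ has a packed code of length
$$O\bigl(W+\kappa(G,G')+\log n\bigr).\tag{2}$$
A message of weight at most $\log n$ is specified by a terminal, a mark and at most $\log n$ further bits. Hence the buckets can be built, and both codes decoded, in polynomial time.

*The systems.* A tour will be cut into $g'\le g$ non-empty *sections* of $O(n^{2/3})$ legs. Each section is cut in turn into pieces of $L$ legs, the last possibly shorter. We call these pieces *roots*.

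We guess $g'$, the terminals $v_0=0,v_1,\dots,v_{g'}=0$ at the ends of the sections, and the labels $\lambda_0,\dots,\lambda_{g'}$ there. Here $\lambda_0$ must be the initial label, and $\lambda_{g'}$ must be accepted as a final label. The variables are the bits of the following strings, whose lengths we also guess:

- $x_j$, the plain code of section $j$;
- $y_{j,G}$, a list of pieces in plain code;
- $z_{G,G'}$, a set of candidates for $(G,G')$ in either code, with one bit to say which.

The test for section $j$ reads $x_j$ and all $y_{j,G}$. It checks that $x_j$ leads from $v_{j-1}$ to $v_j$ and extends $\lambda_{j-1}$ to $\lambda_j$. It also checks that each $y_{j,G}$ lists, with multiplicity, exactly the roots of the section whose site is in $G$.

The test for group $G$ reads all $y_{j,G}$, all $z_{G',G}$ and all $z_{G,G'}$. Let $\mathcal R_G$ be the multiset of pieces in the first two kinds of string. The test checks that:

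1. the messages in the strings $z_{G,G'}$ form exactly the multiset of marked halves of those members of $\mathcal R_G$ that have at least two legs;
2. no terminal is the tail of two one-leg members of $\mathcal R_G$, counted with multiplicity.

All tests reject malformed strings. Each variable is read by at most two tests.

*Soundness.* Suppose all tests are satisfied. The sections then form a sequence of legs from $0$ to $0$ with final label $\lambda_{g'}$. Let $\mathcal R$ be the multiset sum of the $\mathcal R_G$. By condition 1, $\mathcal R$ consists of the roots together with the halves of the members of $\mathcal R$.

Halves are shorter than their parent. By downward induction on the number of legs, $\mathcal R$ is therefore exactly the multiset of pieces obtained from the roots by repeated halving. Its one-leg members are the legs of the sequence. Two legs with the same tail would lie in the same $\mathcal R_G$ and violate condition 2. So the sequence is an accepted tour.

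*Completeness and size.* Take an accepted tour of weight at most $H$. Form its sections and roots, and halve repeatedly. The resulting pieces are distinct, because the tails are distinct. They therefore define strings that satisfy all tests. For each $z_{G,G'}$ we use the shorter code.

There are $O(n/L+g)$ roots, so the strings $x_j$ and $y_{j,G}$ have $O(H+n)$ bits in total. Each leg lies in at most $\log L$ messages. By (1) and (2), the strings $z_{G,G'}$ have $O(H\log L+n+g^2\log n)$ bits in total. The number of variables is thus at most some computable
$$s=O(n+H\log\log n),\qquad s\ge n.$$

To bound the arities, we use the plain code. A terminal $v$ is the site of at most two of the pieces: the leg with tail $v$, and the piece that is split just before that leg. So each group test reads $O(g)$ strings, which contain $O(n^{2/3})$ pieces in all. Each piece has a plain code of $O(Lb)$ bits. The arity is therefore $O(n^{13/15}\log n)\le n^{9/10}$. The section tests satisfy the same bound.

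*The algorithm.* Enumerate the guesses that give at most $s$ variables and arities at most $n^{9/10}$. Their number is
$$n^{O(g^2)}\,2^{O(gb)}=2^{O(n^{2/3}\log n)}.$$
Apply Theorem A to each. The description length, including the lists, is $2^{O(b)}$. Among the satisfiable systems, choose one whose final label has least value. Recover a tour from it by fixing the variables one at a time. □

## 5 Pricing Short Routes

In a network of small degree, few walks have few arcs. Legs with few arcs can therefore be given small numbers.

**Theorem 3.** *Suppose the data are short and all out-degrees are at most $\Delta$, where $\Delta\ge2$. Let $h\ge n$. For arbitrary time windows, with or without a capacity, pricing over the routes with at most $h$ arc traversals can be done deterministically in time*
$$2^{O(h\log\Delta\,\log\log n/\sqrt{\log n})}\,|A|.$$
*In the same time one can find a cheapest solution of the Steiner TSPTW, $m$-TSPTW or VRPTW among those with at most $h$ arc traversals in total.*

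**Proof.** For distinct terminals $u,v$ and integers $1\le j\le\tau\le T$, create a leg representing a cheapest walk from $u$ to $v$ with $j$ arcs and travel time $\tau$, if there is one. Dynamic programming finds these walks with $O(n|A|T^2)=2^{O(b)}|A|$ operations. Each list has at most $nT^2$ legs.

Sort each list by $j$. A leg with $j$ arcs gets a number at most $\Delta+\dots+\Delta^j\le2\Delta^j$, so its weight is at most $5j\log\Delta$.

A label records the time, load, reduced cost, number of arcs and number of customers. Extending it along a leg means travelling, waiting if necessary, and servicing the head if it is a customer. We reject if a window, $T$, $Q$ or $h$ is violated.

Every accepted tour gives a feasible elementary route. Conversely, take a feasible elementary route with at most $h$ arcs. Replace each walk between successive stops by the leg with the same ends, travel time and number of arcs. This gives an accepted tour of no greater reduced cost, with weight at most $H=5h\log\Delta$. Theorem 2 now applies.

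For the Steiner TSPTW, set the prices to zero and accept only tours with $n$ customers.

For several vehicles, also add a leg for each pair of listed legs $u\to0$ and $0\to v$. It closes the current route and opens a new one, resetting the time and load. The label can count vehicles if the fleet is limited. At most $j\Delta^j$ of the new legs from $u$ have $j$ arcs, so after sorting their weights are still $O(j\log\Delta)$. □

Travel times are positive integers, so no route has more than $T$ arcs.

**Corollary 1.** *Suppose the data are short, the out-degrees are bounded, and $T=o(n\sqrt{\log n}/\log\log n)$. Then pricing over all elementary routes, and the Steiner TSPTW, can be solved in $2^{o(n)}|A|$ time.*

## 6 Pricing with Few Time Periods

We now drop all assumptions on the network and on the length of routes. We say that an instance has $\sigma$ *periods* if $\{0,\dots,T\}$ is partitioned into $\sigma$ intervals such that each window is a union of some of them. If the windows have $k$ distinct endpoints, one can take $\sigma\le2k+1$. Delivery slots are a typical example. Travel times are not rounded, so the multi-graph can be as large as in Theorem 1.

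**Theorem 4.** *Suppose the data are short and there are $\sigma\le2^{\sqrt{\log n}}$ periods. On any network, pricing (with or without a capacity) and the Steiner TSPTW can be solved deterministically in time*
$$2^{O(n\log(\sigma\log n)\,\log\log n/\sqrt{\log n})}\,|A|.$$

We will find a numbering of the legs under which an optimal tour has small weight. To do so, we adapt the sparsification of Ajaykrishnan *et al.* [2] (see also [11]) and the cut vectors of Bodlaender *et al.* [5]. What we add is an exchange of legs that preserves the schedule.

**Proof.** Put $s_0=\pi_0=0$. For distinct terminals $u,v$ and $1\le\tau\le T$, create a leg $(u,v,\tau)$ if some walk from $u$ to $v$ takes at most $\tau-s_u$ time. Its *duration* $\tau$ is the time from the start of service at $u$ to the start of service at $v$. Its reduced cost $c$ is the cost of a cheapest such walk, minus $\pi_v$. All legs are found with $O(n|A|T)$ operations.

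In a tour, the service times are the partial sums of the durations. Labels that hold the time, load, reduced cost and number of customers therefore suffice to check feasibility.

Index the legs by $i=0,\dots,M-1$, and give leg $i$ the perturbed cost $2^Mc_i+2^i$. Different sets of legs then have different perturbed costs. Assume that a feasible tour exists, and let $P$ be the one of least perturbed cost. It is optimal for the original costs. Perturbed costs are used only to build the family $\mathcal F$ below, and do not enter the labels.

Let $r=\lceil n/\log^2n\rceil$. For large $n$ we have $\sigma+1\le r$ and $(T+1)^\sigma\le2^r$. Dynamic programming over sets of at most $2r$ customers finds the best tour with at most $2r$ legs, in $2^{O(n/\log n)}$ time. So assume that $P$ has more than $2r$ legs.

Call a leg of $P$ *inner* if its ends are customers whose service starts in the same period, and *outer* otherwise. There are at most $\sigma+1$ outer legs, and hence at least $r$ inner ones.

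*A small family of leg sets.* A *signature* consists of:

- a set $X$ of $r$ customers, with a period assigned to each;
- a set $Y$ of $r$ customers, with a period assigned to each;
- a number $t_p\in\{0,\dots,T\}$ for each period $p$.

A *connector* for the signature is a set $K$ of $r$ legs with tail set $X$ and head set $Y$. The tail and head of each leg must be assigned the same period, and the durations of the legs in period $p$ must sum to $t_p$.

Define a vector $\chi(K)$ over $\mathbb F_2$, indexed by the sets $S\subseteq X\cup Y$. Its entry is $1$ exactly when no leg of $K$ has just one end in $S$. This vector depends only on the bijection $X\to Y$ defined by $K$.

For each signature and each bijection, find the connector of least perturbed cost, if there is one. This is done by dynamic programming over the $r$ tails, with the partial sums of durations in each period as the state. Scan these connectors in increasing order of perturbed cost. Keep a connector if its vector is not in the span of those already kept for that signature.

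Let $\mathcal F$ be the family of all kept connectors. It is computed in $n^{O(r)}2^{O(b)}=2^{O(n/\log n)}$ time, and
$$|\mathcal F|\le\binom nr^2\sigma^{2r}(T+1)^\sigma\,4^r\le D^r,\qquad\text{where } D=\lceil72(\sigma n/r)^2\rceil.\tag{3}$$

*Every set $K$ of $r$ inner legs of $P$ belongs to $\mathcal F$.* The schedule of $P$ defines a signature for $K$. Let $K'$ be any connector for this signature. Then $P'=(P\setminus K)\cup K'$ is a disjoint union of directed cycles on the terminals of $P$.

Suppose $P'$ is a single cycle, and consider the customers that $P$ services in some period $p$. In $P'$, this set is still entered by just one leg and left by just one, namely the same outer legs as in $P$. So these customers remain consecutive, with the same first and last customer. The total duration between those two is also unchanged.

Working through the periods in order, we see that the first and last service times in each period are unchanged. Every customer is therefore serviced in the same period as in $P$, and that period lies within its window. The return time and the load are unchanged too. Thus $P'$ is feasible, and $K'$ cannot have smaller perturbed cost than $K$. In particular, $K$ is the connector found for its bijection.

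Each component of $P\setminus K$ is a path, possibly a single node, and it meets $X\cup Y$. Let $\psi$ be the indicator vector of those sets $S$ that are intersections of $X\cup Y$ with a union of components avoiding the depot. If $P'$ has $\gamma$ cycles, then $\langle\chi(K'),\psi\rangle$ counts, modulo $2$, the unions of cycles of $P'$ that avoid the depot. There are $2^{\gamma-1}$ of these. So the inner product is $1$ exactly when $P'$ is a single cycle.

If $K$ were not kept, then $\chi(K)$ would be a sum of vectors of cheaper connectors. Since $\langle\chi(K),\psi\rangle=1$, one of those connectors would give a single cycle. We have just ruled this out, so $K\in\mathcal F$.

*Numbering the legs.* For a subset $Z$ of a member of $\mathcal F$, let $\mathcal F_Z$ be the family of members containing $Z$. Call a leg *popular* for $Z$ if it lies in at least $|\mathcal F_Z|/D$ members of $\mathcal F_Z$. Each member has at most one leg with a given tail, so each list contains at most $D$ popular legs.

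Start with $Z=\emptyset$. While some inner leg of $P$ is not popular, add it to $Z$. Each step adds a new leg and divides $|\mathcal F_Z|$ by more than $D$. After $r$ steps, (3) would give $|\mathcal F_Z|<1$, although $Z\in\mathcal F$. So the process stops earlier, at a set $Z$ for which every inner leg is popular.

For this $Z$, put the popular legs first in each list. The weight of $P$ is then at most
$$H=n(2\log D+1)+O(\sigma b)=O\bigl(n\log(\sigma\log n)\bigr).$$
There are at most $(2D)^r=2^{O(n/\log n)}$ choices of $Z$. Apply Theorem 2 to each, and return the best tour found. □

For arbitrary windows, we obtain a relaxation that keeps elementarity intact.

**Corollary 2.** *Let $\sigma=\lfloor2^{(\log n)^{1/3}}\rfloor$. For any feasible pricing instance with short data, one can find in $2^{o(n)}|A|$ time an elementary route whose reduced cost is at most the optimum. It respects $T$ and $Q$, and starts each service within $T/\sigma$ of its window.*

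**Proof.** Partition $\{0,\dots,T\}$ into at most $\sigma$ intervals, each containing at most $\lfloor T/\sigma\rfloor+1$ integers. Widen each window to the union of the intervals it meets, and apply Theorem 4. □

Exact dual prices need not be short. They can be handled by randomization, in a narrower range of parameters.

**Corollary 3.** *Let the prices be arbitrary non-negative rationals, let the other data be short, and let $T=n^{O(1)}$. Suppose either that out-degrees are bounded and routes are limited to $O(n)$ arcs, or that there are $(\log n)^{O(1)}$ periods. Then pricing can be done with constant success probability in $2^{o(n)}$ time, times a polynomial in the input length.*

**Proof.** Keep the travel cost, rather than the reduced cost, in the labels. For each customer $u$, add a variable $\xi_u$. The test for the group of $u$ requires that $\xi_u=1$ exactly when no one-leg piece it receives has tail $u$.

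Each guess fixes the travel cost. So it remains to minimize $\sum_u\pi_u\xi_u$, and we clear denominators. The lists have polynomial size, so the tests run in $n^{O(1)}$ time. The construction of $\mathcal F$ and the dynamic programs only add and compare costs, so they are unaffected.

In both cases $s=O(n(\log\log n)^2)$. Pad each system to $s$ variables, and use Theorem B in place of Theorem A. We check each returned assignment, so only the call for the correct guess has to succeed. □

## 7 An Obstacle to the General Case

A road network with time windows can encode an arbitrary set covering problem. We use a convexity argument in the style of Behrend [3]. Abboud *et al.* [1] used related ideas in their lower bounds for subset sum and bi-criteria paths.

**Theorem 5.** *Given $X_1,\dots,X_m\subseteq\{1,\dots,\nu\}$ and $2\le k\le\nu$, one can construct in polynomial time a Steiner TSPTW instance and a cost bound with the following properties. There are $\nu+k-1$ customers, out-degrees are at most two, and all numbers are polynomial in $\nu m$. The bound can be met if and only if at most $k$ of the sets cover $\{1,\dots,\nu\}$. In that case it is met by a route with $O(\nu\log(\nu m))$ arcs.*

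**Proof.** Put $N=\nu+1$ and $\mu=m+1$. Create *checkpoints* $q_0,\dots,q_{k-1}$, where $q_0$ is the depot, and nodes $p_0,\dots,p_N$. For each *colour* $a\in\{1,\dots,m\}$, add:

- an arc from each checkpoint to $p_0$, with time $Na$ and cost $N(\mu^2-a^2)$;
- an arc from $p_i$ to $p_j$, for all $i<j$ in $X_a\cup\{0,N\}$, with time $(j-i)(\mu-a)$ and cost $(j-i)a^2$.

Add an arc of time and cost $1$ from $p_N$ to each checkpoint.

Let $B=N\mu+1$, $\Gamma=N\mu^2+1$ and $T=kB$. The customers are $p_1,\dots,p_\nu$, with window $[0,T]$, and $q_j$ for $j\ge1$, with window $[jB,jB]$. Service times are zero, and the cost bound is $k\Gamma$.

A *lap* is a walk between successive visits to checkpoints. Suppose its first arc has colour $a_0$, and its later coloured arcs have colours $a_l$ and advance the index by $\delta_l$. Then $\sum_l\delta_l=N$, and expanding the square gives
$$\text{cost}=\Gamma+\sum_l\delta_l(a_l-a_0)^2+2a_0\,(B-\text{time}).$$
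So a lap of time at most $B$ costs at least $\Gamma$, with equality only if it uses a single colour. A lap of a single colour has time $B$ and cost $\Gamma$.

The windows force at least $k$ laps, each of time at most $B$. A route that meets the bound therefore has exactly $k$ laps, each of a single colour, and these colours give a cover. Conversely, given a cover, assign each element to one of its sets and repeat sets if necessary. This gives $k$ laps of total cost $k\Gamma$, with $\nu+3k$ arcs.

It remains to reduce the degrees. Let $d$ be the logarithm of the number of arcs, rounded up. Multiply all times, costs, window endpoints and bounds by $2d+1$. At each node, attach an outgoing and an incoming binary tree, with one leaf at depth $d$ for each incident arc of that direction. Tree arcs have time and cost $1$. Move each original arc to its two leaves, and subtract $2d$ from its time and cost. Each original arc becomes a path of $2d+1$ arcs with the same scaled totals, and no new walks between original nodes arise. □

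Thus a $2^{o(n)}$ bound in Theorem 3 for $h=O(n\log n)$, even with $\Delta=2$ and polynomially bounded data, would solve set covering with polynomially many sets in $2^{o(\nu)}$ time. We know of no such algorithm. The same conclusion holds for pricing, since sufficiently large prices force every customer to be serviced.

## 8 Conclusion

A planar network with $O(n+\log T)$ arcs can already produce an almost full multi-graph, and no network of smaller order can do so. Even so, for short data, the factor $2^n$ in elementary pricing can be replaced by $2^{o(n)}$ if there are few time periods, or if degrees are bounded and routes are short. These running times are asymptotic. We have made no computational experiments and claim no practical speed-up.

For bounded degrees, route lengths between roughly $n\sqrt{\log n}$ and $n\log n$ remain open. It would also be of interest to know how many periods can be allowed in Theorem 4 while keeping the running time subexponential.

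## References

[1] A. Abboud, K. Bringmann, D. Hermelin & D. Shabtay (2022) SETH-based lower bounds for subset sum and bicriteria path. *ACM Trans. Algorithms*, 18, article 6.

[2] Ajaykrishnan E S, D. Lokshtanov, S. Saurabh & J. Xue (2026) After ETH: directed Hamiltonicity in subexponential time. arXiv:2612.06420.

[3] F.A. Behrend (1946) On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32, 331–332.

[4] H. Ben Ticha, N. Absi, D. Feillet, A. Quilliot & T. van Woensel (2019) A branch-and-price algorithm for the vehicle routing problem with time windows on a road network. *Networks*, 73, 401–417.

[5] H.L. Bodlaender, M. Cygan, S. Kratsch & J. Nederlof (2015) Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inform. Comput.*, 243, 86–111.

[6] P. Elias (1974) Efficient storage and retrieval by content and address of static files. *J. ACM*, 21, 246–260.

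[7] P. Elias (1975) Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory*, 21, 194–203.

[8] T. Garaix, C. Artigues, D. Feillet & D. Josselin (2010) Vehicle routing problems with alternative paths: an application to on-demand transportation. *Eur. J. Oper. Res.*, 204, 62–75.

[9] P. Hansen (1980) Bicriterion path problems. In G. Fandel & T. Gal (eds.) *Multiple Criteria Decision Making: Theory and Applications*, 109–127. Springer.

[10] A. Jabal Ameli, N. Mohrin, J. Nederlof & S. Wang (2026) A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184.

[11] T. Koana, S. Kumabe & J. Nederlof (2026) Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers. arXiv:2612.05927.

[12] A.N. Letchford & S.D. Nasiri (2014) Pricing routines for vehicle routing with time windows on road networks. LUMS Working Paper 2014:2. Journal version, with A. Oukil, in *Comput. & Oper. Res.* (2014).

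[13] OpenAI (2026) The exponential time hypothesis is false. Preprint, 25 October 2026, github.com/openai/math.

[14] T.Y. Wu, D. Reichman & N. Itty (2026) A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550.

[15] J.C. Wyllie (1979) *The Complexity of Parallel Computations*. PhD thesis, Cornell University.
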